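# The Dimension Gap for Uniformly Regular Infinite Collections of Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** This article determines how thin the members of an infinite collection of closed sets in $\mathbb R^n$ can be when its subcollections of at most $m$ sets, $2\le m\le n$, are uniformly regular with a common constant $\alpha$ in a common neighbourhood. The critical Hausdorff dimension is $n-\lfloor n/m\rfloor$. Finite collections attain this value, whereas infinite ones must exceed it. The least possible excess is positive and tends to zero with $\alpha$. It is of exact order $1/\log(1/\alpha)$ when $m=n$, but is $O(\sqrt\alpha)$ whenever $m$ does not divide $n$. As a consequence, for $0<s<n$ we find all gauge functions $\Phi$ for which every infinite collection of closed sets of dimension at most $s$ is approximately $\Phi$-stationary at its common points.

**Keywords** normal cone · stationarity · regularity · extremal principle · gauge function · Hausdorff dimension

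**Mathematics Subject Classification** 49J52 · 49J53 · 28A78 · 28A80

## 1 Introduction

Uniform regularity, also called transversality [1, 2], extends to arbitrary closed sets the condition that manifolds meet in general position. Its negation, approximate stationarity, is the property characterized by the Extended extremal principle.

Kruger and López [3] carried these notions over to infinite collections by testing finite subcollections, whose size is limited by a *gauge* function $\Phi$. They showed that different constant gauges give different properties [3, Example 4.4]. They also pointed out the interest of finding the smallest gauge for which a collection is stationary [3, Remark 4.6]. We ask how small the gauge can be made when the dimensions of the sets are bounded.

For any finite number of subspaces of dimension $n-\lfloor n/m\rfloor$ in general position, every $m$ of them are transversal. This cannot hold uniformly for infinitely many proper subspaces, because their normal spaces accumulate. Fractal sets can do better. We show that they can approach the dimension $n-\lfloor n/m\rfloor$ but cannot reach it, and that the speed of approach depends on the arithmetic of $m$ and $n$. In $\mathbb R^3$, for instance, pairs and triples have the same critical dimension 2. Regularity of pairs with constant $\alpha$ is possible in dimension $2+O(\sqrt\alpha)$, while regularity of triples requires an excess of order $1/\log(1/\alpha)$.

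We know of no earlier dimension estimates for uniformly $\Phi$-regular infinite collections. The closest results concern residual sets of packings. Eggleston [4] and Larman [5] bounded their dimension away from 1 for certain planar packings by triangles and by discs. Maio and Ntalampekos [6] showed that there is no such gap for general strictly convex sets; see also [7]. Dimension gaps for uniformly non-flat sets under topological assumptions are due to Bishop and Jones [8] and David [9]. Here we assume only an inequality between normals, and the codimension is arbitrary.

Several ideas are borrowed. Gaining dimension from non-flatness at all scales comes from [8, 9]. The use of Jensen's lemma and of sup-convolutions comes from viscosity solutions [10]. The count of second-order directions in Proposition 3.2 is modelled on Frankel's intersection theorem [11]. The vector field in Lemma 4.2 is of the kind used to define crystalline curvature.

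Section 2 states the results. Section 3 reduces the problem to a single set and proves that a gap exists. Section 4 proves the logarithmic lower bound. Section 5 contains the constructions and completes the proofs.

## 2 Preliminaries

Throughout, $\mathbb R^n$, $n\ge2$, carries the Euclidean norm $|\cdot|$. The closed ball is $B_r(x)$, with $B_r:=B_r(0)$, and $N^F_\Omega(x)$ is the Fréchet normal cone. We consider collections $\mathbf\Omega=\{\Omega_i\}_{i\in I}$ of closed sets with a common point $\bar x$, and gauges $\Phi:\mathbb R_+\to\mathbb R_+\cup\{+\infty\}$.

**Definition 2.1** [3] $\mathbf\Omega$ is *approximately $\Phi$-stationary* at $\bar x$ iff, given $\varepsilon>0$, one can find $\rho,\alpha\in]0,\varepsilon[$, a set $J\subset I$ with $1<|J|<\Phi(\alpha)$, points $\omega_i\in\Omega_i\cap B_\varepsilon(\bar x)$ and shifts $|a_i|<\alpha\rho$ for which $\bigcap_{i\in J}(\Omega_i-\omega_i-a_i)$ misses $B_\rho$. Otherwise it is *uniformly $\Phi$-regular* at $\bar x$.

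**Theorem 2.1** [3, Corollary 4.5.1] *Approximate $\Phi$-stationarity is equivalent to the following condition. Given $\varepsilon>0$, there are $\alpha\in]0,\varepsilon[$, a set $J\subset I$ with $1<|J|<\Phi(\alpha)$, points $x_i\in\Omega_i\cap B_\varepsilon(\bar x)$ and $v_i\in N^F_{\Omega_i}(x_i)$ with $|\sum_J v_i|<\alpha\sum_J|v_i|$.*

**Definition 2.2** Let $m\ge2$ and $\alpha\in]0,1]$. The collection $\mathbf\Omega$ is *$(m,\alpha)$-regular* at $\bar x$ iff there is an $\varepsilon>0$ such that
$$\Big|\sum_{i\in J}v_i\Big|\ge\alpha\sum_{i\in J}|v_i|\tag{1}$$
whenever $|J|\le m$, $x_i\in\Omega_i\cap B_\varepsilon(\bar x)$ and $v_i\in N^F_{\Omega_i}(x_i)$.

Thus uniform $\Phi$-regularity for $\Phi\equiv m+1$ means $(m,\alpha)$-regularity for some $\alpha$.

We write $\dim$ for Hausdorff dimension and $\mathcal H^s$ for Hausdorff measure. The local dimension $\dim(\Omega,\bar x)$ is the infimum of $\dim(\Omega\cap U)$ over the neighbourhoods $U$ of $\bar x$. For $2\le m\le n$ put
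$$k:=\lfloor n/m\rfloor,\qquad d:=n-k,\qquad \mathcal E_{n,m}(\alpha):=\inf_{\mathbf\Omega}\ \sup_{i\in I}\ \dim(\Omega_i,\bar x)-d,$$
where the infimum is taken over all **infinite** $(m,\alpha)$-regular collections. The letters $c,C$ denote positive constants depending only on $n$, which may change from line to line.

**Theorem 2.2** *Let $2\le m\le n$ and $0<\alpha\le1/2$.*

(i) $0<\mathcal E_{n,m}(\alpha)\le C/\log(1/\alpha)$.

(ii) *If $m=n$, then $\mathcal E_{n,m}(\alpha)\ge c/\log(1/\alpha)$.*

(iii) *If $m$ does not divide $n$, then $\mathcal E_{n,m}(\alpha)\le C\sqrt\alpha$.*

**Theorem 2.3** *Let $0<s<n$ and*
$$\mu:=\Big\lfloor\frac{n}{n+1-\lceil s\rceil}\Big\rfloor+1.$$
*The following conditions on a gauge $\Phi$ are equivalent:*

(a) *every infinite collection of closed subsets of $\mathbb R^n$ of dimension at most $s$ is approximately $\Phi$-stationary at each common point;*

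(b) *$\Phi(\alpha)>\mu$ for arbitrarily small $\alpha>0$.*

In $\mathbb R^3$, for example, the number of sets needed jumps from two, for $s\le2$, to four, for $2<s<3$.

Let $\Omega$ be closed and let $U$ be an open set meeting it. Define the closed cone
$$K(\Omega,U):=\operatorname{cl}\bigcup_{x\in\Omega\cap U}N^F_\Omega(x).$$
A vector $v$ is a *proximal normal* at $x\in\Omega$ iff, for some $t>0$, the open ball of radius $t|v|$ about $x+tv$ misses $\Omega$. We use the following facts [12, 6.12, 6.18, 8.15].

**(F1)** If a function has a local maximum over $\Omega$ at $x\in U$ and is differentiable there, its gradient lies in $K(\Omega,U)$. If a finite convex function $f$ has a local minimum over $\Omega$ at $x\in U$, then $-\partial f(x)$ meets $K(\Omega,U)$.

**(F2)** The proximal normals at points of $\Omega\cap U$ form a dense subset of $K(\Omega,U)$.

**(F3)** If closed sets $\Omega_l$ converge to $\Omega$ in the Painlevé–Kuratowski sense, every element of $K(\Omega,U)$ is a limit of elements of $K(\Omega_l,U)$.

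Lower bounds for dimension will come from a standard mass distribution argument.

**Lemma 2.1** *Let $\sigma,s>0$. Suppose that every ball $B_r(x)\subset U$ with $x\in\Omega$ contains finitely many disjoint balls $B_{2r_j}(y_j)$ with $y_j\in\Omega$, $r_j\ge\sigma r$ and $\sum r_j^s\ge r^s$. Then $\dim(\Omega\cap U)\ge s$.*

*Proof* Start with one such ball, give it mass $r^s$, and call the balls $B_{r_j}(y_j)$ its children. Iterate, dividing the mass of each ball among its children in proportion to $r_j^s$. The mass of a ball never exceeds the $s$-th power of its radius. We obtain a nonzero atomless measure on a compact subset of $\Omega\cap U$.

Let $S$ be a subset of this compact set with at least two points. Take the last ball of the construction containing $S$, and let $r$ be its radius. Then $S$ meets two children, so $\operatorname{diam}S\ge2\sigma r$. Hence $S$ has mass at most $(\operatorname{diam}S/2\sigma)^s$, and $\mathcal H^s(\Omega\cap U)>0$. □

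## 3 Self-Regular Sets

**Definition 3.1** A closed set $\Omega$ meeting an open set $U$ is *$(m,\alpha)$-self-regular* in $U$ iff $|\sum_{j=1}^m v_j|\ge\alpha\sum_{j=1}^m|v_j|$ for all $v_1,\dots,v_m\in K(\Omega,U)$.

**Proposition 3.1** *If $\mathbf\Omega$ is $(m,\alpha)$-regular at $\bar x$, then all but at most $(m-1)(1+8/\alpha)^n$ of its members are $(m,\alpha/2)$-self-regular in a neighbourhood of $\bar x$.*

*Proof* Let $U:=\operatorname{int}B_\varepsilon(\bar x)$, and let $A_i$ be the set of unit vectors in $K(\Omega_i,U)$. Cover the unit sphere by at most $(1+8/\alpha)^n$ caps of diameter at most $\alpha/2$. Call a cap *rare* if it meets $A_i$ for fewer than $m$ indices $i$. Discard every $i$ for which $A_i$ meets a rare cap.

For a remaining index $i$ and $u_1,\dots,u_m\in A_i$, we can successively choose distinct indices $i_j$ and vectors $u_j'\in A_{i_j}$ with $|u_j-u_j'|\le\alpha/2$. By (1), $|\sum t_ju_j|\ge(\alpha-\alpha/2)\sum t_j$ for all $t_j\ge0$. □

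Let $\pi_E$ denote the orthogonal projection onto a subspace $E$.

**Lemma 3.1** *Let $K:=K(\Omega,U)$ and $E\ne\{0\}$. Suppose that $\pi_E(\Omega\cap U)$ is Lebesgue null in $E$. Then, for all $v\in K$ and $\rho>0$,*
$$0\in\operatorname{conv}\{p\in E:\ |p|=\rho,\ v+p\in K\}.$$

*Proof* Put $S_\delta:=\{p\in E:|p|=\rho,\ \operatorname{dist}(v+p,K)\le\delta\}$. By compactness and Carathéodory's theorem, it suffices to prove that $0\in\operatorname{conv}S_\delta$ for every $\delta>0$. If this fails for some $\delta$, there is a $u\in E$ with $\langle p,u\rangle\le-1$ on $S_\delta$.

By (F2), there is a proximal normal $w$ with $|w-v|\le\delta/2$ at some point of $\Omega\cap U$, which we take as the origin. For some $b>0$ we have $\langle w,x\rangle\le b|x|^2$ on $\Omega$. Define
$$g(y):=\min_{x\in\Omega}\big\{(b+1)|x|^2-\langle w,x\rangle+\rho|y-\pi_Ex|\big\},\qquad y\in E.$$
This function is Lipschitz and $g\ge0=g(0)$. Every minimizer $x$ satisfies $|x|^2\le g(y)\le\rho|y|$.

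For almost every small $y$, the function $g$ is differentiable at $y$ and $y\notin\pi_E(\Omega\cap U)$. A minimizer $x$ then lies in $U$, so $y\ne\pi_Ex$ and
$$\nabla g(y)=p:=\rho\,\frac{y-\pi_Ex}{|y-\pi_Ex|}.$$
By (F1), $w+p-2(b+1)x\in K$. Thus $\nabla g\in S_\delta$ almost everywhere near 0. It follows that $g(tu)\le-t$ for small $t>0$, a contradiction. □

Taking $E=\mathbb R^n$ and $v=0$, we obtain:
$$\text{if }\Omega\cap U\text{ is Lebesgue null, then }0\in\operatorname{conv}\{v\in K:|v|=1\}.\tag{2}$$

**Proposition 3.2** *Let $\Omega$ be $(m,\alpha)$-self-regular in $U$, $2\le m\le n$. Then there are an integer $d'\ge d$ and a nonempty open set of $d'$-dimensional subspaces $E$ with $\mathcal H^{d'}(\pi_E(\Omega\cap U))>0$.*

*Proof* Let $K:=K(\Omega,U)$ and $\psi:=\operatorname{dist}^2(\cdot,K)$. Comparing arbitrary $z_1,\dots,z_m$ with their nearest points in $K$ gives
$$\alpha\sum|z_i|\le\Big|\sum z_i\Big|+2\sum\operatorname{dist}(z_i,K).$$
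Hence, for a sufficiently large $b$,
$$F(z):=\sum|z_i|^2-b\Big|\sum z_i\Big|^2-b\sum\psi(z_i)\le-\sum|z_i|^2.$$
So $F$ has a strict maximum at 0. It is semiconvex, since $|\cdot|^2-\psi$ is convex.

By Jensen's lemma [10, Lemma A.3], the points where some linear perturbation of $F$ has a local maximum form a set of positive measure. By Alexandrov's theorem [10, Theorem A.2], $\psi$ has a second-order expansion almost everywhere. Choose such a local maximum $z$ for which $\psi$ has an expansion at each $z_i$, and let $Q_i$ be its quadratic term. Then
$$\sum|h_i|^2\le b\Big|\sum h_i\Big|^2+b\sum Q_i(h_i)\quad\text{for all }h_1,\dots,h_m.$$
Let $T_i$ be spanned by the eigenvectors of $Q_i$ with nonpositive eigenvalues. The inequality shows that summation is injective on $\prod T_i$. Therefore $\dim T_i\le k$ for some $i$. Put $d':=n-\dim T_i$. The $d'$-dimensional subspaces $E$ on which $Q_i$ is positive definite form a nonempty open set.

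Suppose that $\pi_E(\Omega\cap U)$ is null for one of them. Let $v\in K$ be nearest to $z_i$. Lemma 3.1 gives a convex combination $\sum\lambda_jp_j=0$ with $p_j\in E$, $|p_j|=\rho$ and $v+p_j\in K$. The last inclusion implies $\psi(z_i+p_j)\le\psi(z_i)$. Averaging, we get $\sum\lambda_jQ_i(p_j)\le o(\rho^2)$ as $\rho\downarrow0$, which contradicts positive definiteness. □

**Theorem 3.1** *Let $2\le m\le n$ and $\alpha\in]0,1]$. There is an $s>d$, depending only on $n,m,\alpha$, such that $\dim(\Omega\cap U)\ge s$ whenever $\Omega$ is $(m,\alpha)$-self-regular in $U$.*

*Proof* Let $\mathcal S$ be the class of closed sets that contain 0 and are $(m,\alpha)$-self-regular in $U_0:=\operatorname{int}B_1$. Put $\kappa:=\alpha/4$.

*Step 1. If $\Omega\in\mathcal S$, $x\in\Omega$, $B_r(x)\subset U_0$ and $|u|=1$, then some $y\in\Omega\cap B_r(x)$ satisfies $|\langle u,y-x\rangle|\ge\kappa r$.*

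Rescale so that $x=0$ and $r=1$. If the claim fails, the functions $\pm\langle u,y\rangle-\kappa|y|^2$ attain their maxima over $\Omega\cap B_1$ at points with $|y_\pm|<1$. By (F1), $v_\pm:=\pm u-2\kappa y_\pm$ are normals. But $|v_++v_-|<\alpha$ and $|v_+|+|v_-|\ge1$, contrary to self-regularity.

*Step 2. For each $\Omega\in\mathcal S$ there are finitely many disjoint balls $B_{3r_j}(y_j)\subset U_0$ with $y_j\in\Omega$ and $\sum r_j^d>1$.*

Let $Y:=\Omega\cap B_{1/2}$. If $\mathcal H^d(Y)=\infty$, take a maximal $7r$-separated subset of $Y$ and $r_j=r$, with $r$ small.

Suppose $\mathcal H^d(Y)<\infty$. Proposition 3.2, applied in $\operatorname{int}B_{1/2}$, must then hold with $d'=d$. By the Besicovitch–Federer theorem [13, Theorem 18.1], a purely $d$-unrectifiable Borel set of finite $\mathcal H^d$ measure has null projection on almost every $d$-plane. So $Y$ is not purely unrectifiable. By [13, Theorem 15.21], it contains a compact set $Z$ with $\mathcal H^d(Z)>0$ lying in a $d$-dimensional $C^1$ submanifold.

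For $x\in Z$, let $u_x$ be a unit normal to this submanifold. For all small $r$, uniformly in $x$, we have $|\langle u_x,z-x\rangle|\le\kappa r/2$ on $Z\cap B_{2r}(x)$. Step 1 therefore gives a point $y\in\Omega\cap B_r(x)$ with
$$\kappa r/2\le\operatorname{dist}(y,Z)\le r.$$
Let $x$ run through a maximal $3r$-separated subset of $Z$. It has at least $c_Zr^{-d}$ points, with $c_Z>0$ independent of $r$. The balls of radius $\kappa r/4$ about the corresponding points $y$ are disjoint, and they lie in the layer $\{\kappa r/4\le\operatorname{dist}(\cdot,Z)\le2r\}$.

Fix a small $r_0$. The layers for $r=r_0(\kappa/10)^l$, $l\ge0$, are disjoint, and each contributes at least $c_Z(\kappa/12)^d$ to the required sum. Finitely many of them suffice.

*Step 3. There is an integer $l$ such that every $\Omega\in\mathcal S$ admits disjoint balls $B_{2r_j}(y_j)\subset U_0$ with $y_j\in\Omega$, $r_j\ge1/l$ and $\sum r_j^{d+1/l}\ge1$.*

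Otherwise choose a counterexample $\Omega_l$ for each $l$. A subsequence converges to a closed set $\Omega$ [12, Theorem 4.18], and $\Omega\in\mathcal S$ by (F3). Take the balls of Step 2 for $\Omega$ and move their centres to nearby points of $\Omega_l$. For large $l$ this contradicts the choice of $\Omega_l$.

Self-regularity is preserved by translations and dilations, so Lemma 2.1 applies with $s=d+1/l$. □

## 4 The Logarithmic Lower Bound

**Theorem 4.1** *If $\Omega$ is $(n,\alpha)$-self-regular in $U$ and $\alpha\le1/2$, then*
$$\dim(\Omega\cap U)\ge n-1+\frac{c}{\log(1/\alpha)}.$$

The idea is that a typical crossing of $\Omega$ by a line splits into two when the resolution is refined by a fixed power of $\alpha$. We may assume that $\Omega\cap U$ is Lebesgue null. Let $K:=K(\Omega,U)$, and let $A$ be the set of its unit vectors. By (2), $0\in\operatorname{conv}A$.

### 4.1 A Partition of the Normals

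Put $\eta:=\alpha/10$ and $\gamma:=\alpha/2$. Any $n$ vectors $b_i\in A+B_{2\eta}$ satisfy
$$\Big|\sum t_ib_i\Big|\ge\gamma\sum t_i\qquad(t_i\ge0).\tag{3}$$
Fix an $\eta$-net in $A$ with at most $\alpha^{-C}$ points. Consider each tuple $a_0,\dots,a_n$ of net points whose convex hull meets $B_{2\eta}$. Choose a point $z$ in that intersection and put $v_i:=a_i-z$.

By (3) and Carathéodory's theorem, $\operatorname{conv}\{-v_0,\dots,-v_n\}$ is a nondegenerate simplex containing $B_\gamma$. The cones over its facets,
$$\Gamma_j:=\operatorname{cone}\{-v_i:i\ne j\},\qquad j=0,\dots,n,$$
tile $\mathbb R^n$, and $v_j\in\Gamma_j$. We call this tiling a *fan*. There are at most $\alpha^{-C}$ fans. There is at least one, since $0\in\operatorname{conv}A$.

A boundary point of $\Gamma_j$ is a nonnegative combination of $n-1$ of the vectors $-v_i$. So (3) gives
$$b\in(A+B_{2\eta})\cap\Gamma_j\ \Longrightarrow\ B_\gamma(b)\subset\Gamma_j.\tag{4}$$
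Define $\ell_j$ by $\langle\ell_j,-v_i\rangle=1$ for $i\ne j$. Then $|\ell_j|\le1/\gamma$, and $\langle\ell_j-\ell_i,\cdot\rangle\ge0$ on $\Gamma_j$. For $i\ne j$ we have $\langle\ell_j-\ell_i,-v_i\rangle\ge1$, so $|\ell_j-\ell_i|\ge1/2$. Together with (4), this yields
$$\langle\ell_j-\ell_i,\xi\rangle\ge\tfrac\gamma2|\xi|\qquad(\xi\in K\cap\Gamma_j,\ i\ne j).\tag{5}$$

Say that two nonzero vectors of $K$ have the same *type* if they lie in the same cone of every fan. By (4), the type is locally constant on $K\setminus\{0\}$. We claim that for any two types, equal or not, there is a unit vector $e$ with
$$\langle e,\xi\rangle\ge\eta|\xi|\quad\text{for all }\xi\text{ of these two types.}\tag{6}$$
Otherwise there are unit vectors $b_0,\dots,b_n$ of these types whose convex hull meets $B_\eta$. Their nearest net points define a fan with $|b_j-v_j|\le3\eta<\gamma$. By (4), $b_j\in\operatorname{int}\Gamma_j$. The $b_j$ thus have $n+1\ge3$ different types, a contradiction.

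### 4.2 Intersections with Lines

We measure a set of lines by averaging, over all directions, the $(n-1)$-dimensional measure of its lines with that direction.

**Lemma 4.1** *Let $x_0\in\Omega$ and $B_t(x_0)\subset U$. Suppose that $x_0$ lies on the boundary of an open ball of radius $t$ missing $\Omega$. Then the lines meeting $\Omega\cap B_t(x_0)$ have measure at least $\alpha^Ct^{n-1}$.*

*Proof* Let $x_0=0$ and $t=1$. The centre $v$ of the empty ball lies in $A$, and $\langle v,x\rangle\le|x|^2/2$ on $\Omega$. Fix a fan. Let $\Gamma$ be its cone containing $v$, and denote the $n$ vectors $-v_i$ generating $\Gamma$ by $g_1,\dots,g_n$.

By (3), some unit vector $w_0$ satisfies $\langle g_i,w_0\rangle\ge\gamma$ for all $i$. Take any unit vector $w$ with $|w-w_0|\le\gamma/4$. Put
$$\tilde g_i:=g_i/\langle g_i,w\rangle,\qquad \varphi:=\max_i\langle\tilde g_i,\cdot\rangle.$$
Then $|\tilde g_i|\le4/\gamma$.

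Let $x\in\Omega$ and $|x|=\gamma$. By (4), $v-x=\sum\lambda_i\tilde g_i$ with $\lambda_i\ge0$, and $\sum\lambda_i=\langle v-x,w\rangle\le2$. Since $\langle v-x,-x\rangle\ge\gamma^2/2$, we get $\varphi(-x)\ge\gamma^2/4$. For $|y|<\gamma^3/32$, it follows that $\varphi(y-x)>\varphi(y)$.

Hence $\varphi(y-\cdot)$ attains its minimum over $\Omega\cap B_\gamma$ at a point $x$ with $|x|<\gamma$. By (F1), a convex combination of the active $\tilde g_i$ lies in $K$. It is nonzero, so it lies in $\operatorname{int}\Gamma$ by (4). All $n$ indices are therefore active, which means that $y-x$ is a multiple of $w$. Thus every such line $y+\mathbb Rw$ meets $\Omega\cap B_1$. □

The next lemma is the main step. Write $\mathbb R^n=\mathbb R^{n-1}\times\mathbb R$ in any orthonormal frame. Primes denote balls in $\mathbb R^{n-1}$ and horizontal components of vectors.

**Lemma 4.2** *Let $Z=B'_{8\rho}(x_0)\times[t_1,t_2]\subset U$ be a cylinder whose top and bottom miss $\Omega$, and let $h>0$. The points $x\in B'_\rho(x_0)$ over which the vertical fibre of $\Omega\cap Z$ is nonempty and has diameter less than $h$ form a set of measure at most $\alpha^{-C}h\rho^{n-2}$.*

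*Proof* Let $x_0=0$ and $\rho=1$. We may assume that some fibre over $B_1'$ is nonempty. Define the semiconvex functions
$$u^\pm(x):=\max_{(y,t)\in\Omega\cap Z}\Big\{\pm t-\frac{|x-y|^2}{2\varepsilon}\Big\},\qquad W_\varepsilon:=u^++u^-.$$
For small $\varepsilon$ and $|x|\le3$, every maximizer satisfies $|x-y|<5$ and so lies in $\operatorname{int}Z$. By (F1),
$$\xi^\pm:=(-\nabla u^\pm,\pm1)\in K\quad\text{a.e. in }B_3'.$$

The maps $\xi^\pm$ have bounded variation and take values in a compact subset of $K\setminus\{0\}$. Any function of their types can be written as a smooth function of $(\xi^+,\xi^-)$ whose gradient vanishes on the closure of their range. By the chain rule in $BV$ [14, Theorem 3.96], it has bounded variation, and its derivative consists of the jump part only.

Fix a fan and a sign, and write $\xi=\xi^\pm$. Put $\sigma(x):=-\ell_j'$ when $\xi(x)\in\Gamma_j$. Let $S$ be the set of jump points of $\xi$ at which the two traces lie in different cones.

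Consider such a point, with unit normal $\nu$ and traces $\xi_0\in\Gamma_i$ and $\xi_1\in\Gamma_j$, where $\nu$ points to the side of $\xi_1$. The jump part of the Hessian of a semiconvex function is symmetric and nonnegative. Hence, $\mathcal H^{n-2}$-almost everywhere on $S$, we have $\xi_1-\xi_0=-|\xi_1-\xi_0|\,(\nu,0)$. By (5), the density of $\operatorname{div}\sigma$ there is
$$\frac{\langle\ell_j-\ell_i,\xi_1-\xi_0\rangle}{|\xi_1-\xi_0|}\ge\frac\gamma2\cdot\frac{|\xi_1|+|\xi_0|}{|\xi_1-\xi_0|}\ge\frac\gamma2.$$
Thus $\operatorname{div}\sigma$ is a nonnegative measure, while $|\sigma|\le1/\gamma$. Testing it against a cutoff supported in $\operatorname{int}B_3'$ gives
$$\mathcal H^{n-2}(S\cap B_2')\le C\gamma^{-2}.\tag{7}$$

Now put $\tau(x):=-e'$, where $e$ is the vector in (6) for the types of $\xi^+(x)$ and $\xi^-(x)$. Since $\xi^++\xi^-=(-\nabla W_\varepsilon,0)$, we have
$$|\tau|\le1,\qquad\langle\tau,\nabla W_\varepsilon\rangle\ge2\eta\quad\text{a.e.}$$
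Summing (7) over all fans and both signs gives $|D\tau|(B_2')\le\alpha^{-C}$.

Let $T$ be $W_\varepsilon$ truncated to $[-h,h]$. Let $\zeta\ge0$ be a fixed cutoff supported in $B_2'$ and equal to 1 on $B_1'$. Integration by parts yields
$$2\eta\,\mathcal H^{n-1}\{x\in B_1':|W_\varepsilon(x)|<h\}\le\int\zeta\langle\tau,\nabla T\rangle\le\alpha^{-C}h,$$
uniformly in $\varepsilon$. If the fibre over $x$ is nonempty, then $W_\varepsilon(x)$ tends to its diameter as $\varepsilon\downarrow0$. Fatou's lemma completes the proof. □

### 4.3 Proof of Theorem 4.1

Take any ball in $U$ centred on $\Omega$, and rescale it to $B_2$. Let $\#_rS$ denote the largest number of points of $S$ with mutual distances at least $r$. Define
$$a_R(r):=r^{n-1}\,\#_r(\Omega\cap B_R),\qquad M_R(r):=\int\#_r(\Omega\cap B_R\cap L)\,dL,$$
where $L$ runs over lines. Both quantities are nondecreasing in $R$, and $M_R(r)$ is nonincreasing in $r$. Covering by balls of radius $r$ shows that $M_R(r)\le Ca_R(r)$.

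We claim that there are $\theta_0\in]0,1/32]$, depending only on $n$, and $\Lambda\in[1,\alpha^{-C}]$ such that, for $R+r\le2$ and $0<\theta\le1/32$,
$$a_R(r)\le\tfrac12\Lambda M_{R+r}(r)+\tfrac14a_{R+r}(\theta_0r),\tag{8}$$
$$2M_R(r)\le M_{R+r}(\theta^2r)+\Lambda\theta\,a_{R+r}(\theta r).\tag{9}$$

*Proof of (8).* Take $r$-separated points $y_i\in\Omega\cap B_R$. The balls $B_{r/3}(y_i)$ are at distance at least $r/3$ from one another. For each $i$ there are two possibilities.

- Some point of $B_{r/10}(y_i)$ is at distance at least $\theta_0r$ from $\Omega$. Apply Lemma 4.1 at its nearest point in $\Omega$, with $t=\theta_0r$. The lines meeting $\Omega\cap B_{r/3}(y_i)$ have measure at least $\alpha^C(\theta_0r)^{n-1}$.
- No such point exists. By volume comparison, $\Omega\cap B_{r/3}(y_i)$ contains at least $c\theta_0^{-n}$ points that are $\theta_0r$-separated.

Choose $\theta_0$ with $c/\theta_0\ge4$ and sum over $i$. Since $\#_{r/3}\le3\#_r$ on a line, this gives (8).

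*Proof of (9).* Fix a direction and regard it as vertical. Put $\rho:=\theta r$ and $h:=\theta\rho$. Tile $\mathbb R^{n-1}$ by cubes of diameter $\rho$. For a cube with centre $x_0$, divide the column $B'_{8\rho}(x_0)\times\mathbb R$ into closed pieces of height $\rho$. Call a piece *occupied* if it meets $\Omega\cap B_{R+r}$. The total number $P$ of occupied pieces satisfies $P\rho^{n-1}\le Ca_{R+r}(\rho)$.

A *run* is a maximal block of consecutive occupied pieces in a column. Call it *long* if its height exceeds $r/4$, and *short* otherwise. On each vertical line over the base cube, mark a largest $r$-separated subset of $\Omega\cap B_R$.

A long run of $q$ pieces contains at most $\theta q+1\le5\theta q$ marked points of the line. So the integral of the number of marked points in long runs is at most $5\theta P\rho^{n-1}$.

A short run contains at most one marked point of the line. If it meets $\Omega\cap B_R$, it lies in $B_{R+r}$, so its top and bottom miss $\Omega$. By Lemma 4.2, a line with a marked point in this run contains two $h$-separated points of $\Omega$ in it, except for a set of lines of measure at most $\alpha^{-C}\theta\rho^{n-1}$.

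Different runs of a column are at least $\rho\ge h$ apart. Summing over the runs and averaging over the directions proves (9).

*Iteration.* Let $\theta$ be the largest positive integer power of $\theta_0$ not exceeding $1/(6\Lambda^2)$. Then $\theta\ge\alpha^C$. For $l\ge1$ put
$$R_l:=1+2\sum_{i=1}^{l-1}\theta^i\le\tfrac32,\qquad a_l:=a_{R_l}(\theta^l),\qquad M_l:=M_{R_l}(\theta^l).$$
Repeated use of (8), and a single use of (9), give
$$a_l\le\Lambda M_{l+1}+\tfrac14a_{l+1},\qquad 2M_l\le M_{l+2}+\Lambda\theta a_{l+1}.$$
Let $\beta:=1/(12\Lambda)$ and $f_l:=M_l+\beta a_l$. Then
$$f_l\le\tfrac12M_{l+2}+\beta(a_{l+1}+a_l)\le\big(\tfrac12+3\beta\Lambda\big)M_{l+2}+\tfrac5{16}\beta a_{l+2}\le\tfrac34f_{l+2}.$$
Also $f_1\ge\beta\theta^{n-1}$ and $f_l\le Ca_l$. Hence, for $r=\theta^{2l+1}$,
$$\#_r(\Omega\cap B_{3/2})\ge c_\alpha r^{-s},\qquad s:=n-1+\frac{\log(4/3)}{2\log(1/\theta)},$$
where $c_\alpha>0$ does not depend on the original ball. Given $s'\in]0,s[$, fix a sufficiently large $l$ and take children of radius $r/5$ about these points. Lemma 2.1 gives $\dim(\Omega\cap U)\ge s'$. □

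## 5 Thin Regular Collections

Both constructions remove pairwise disjoint open sets, called *holes*, from $]0,1[^n$ and extend the result $\mathbb Z^n$-periodically. This leaves a closed set $G$ containing 0. An open ball missing $G$ is connected, so it lies in a single hole. By (F2), to control $K(G,\mathbb R^n)$ it suffices to examine the balls that touch the boundary of one hole from inside.

We write $e_1,\dots,e_n$ for the standard basis and $\mathbf 1$ for a vector of ones.

### 5.1 Holes Close to Boxes

**Proposition 5.1** *For every integer $L\ge2$ there is a periodic closed set $G\ni0$ that is $(n,1/(3nL))$-self-regular in $\mathbb R^n$, such that $G\cap[0,1]^n$ can be covered by $O(r^{1-n-\delta})$ balls of radius $r$, where $\delta=\log(56n)/\log L$.*

*Proof* Put $\tau:=1/(nL)$ and $V:=\{e_j,\ \tau\mathbf 1-e_j:1\le j\le n\}$. For $a\in V$, let $\bar a=\pm e_j$ be the corresponding vector with $\tau=0$. Each hole will have the form $\{f_a<0\ \forall a\in V\}$, with $f_a$ affine of gradient $a$.

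*Construction.* After stage $l$, distinct holes will be at sup-norm distance at least $2L^{-l}$. At stage 0 there are no holes. Given stage $l$, put $t:=L^{-l-1}$ and consider a closed grid cube $Q$ of side $L^{-l}$. If two affine functions with gradients $a$ and $\bar a$ agree at a corner of $Q$, they differ by at most $t$ on $Q$.

The cube $Q$ meets at most one existing hole. If it meets one, replace its functions $f_a$ in this way by functions $\bar f_a$ with gradients $\bar a$, and cut $Q$ into boxes along the $2n$ hyperplanes $\bar f_a=0$. Otherwise let $Q$ be the only box. For a box $R$, let $R[s]$ be the box obtained by moving every face inwards by $s$.

If all $\bar f_a\le0$ on $R$, then $R[2t]$ lies in the existing hole. In every other case $R[t]$ misses all existing holes, and we insert a new hole provided $R[6t]\ne\emptyset$. To do so, take the $2n$ inequalities defining $R[4t]$, change their gradients from $\bar a$ to $a$ as above, and make them strict.

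The resulting open convex set contains $R[6t]$. Its intersection with $Q$ lies in $R[3t]$, so by convexity the whole set lies in $R[3t]$. The required distance $2t$ between holes is therefore preserved.

*Covering.* The set $G\cap Q$ lies within distance $6t$ of at most $4n$ hyperplanes parallel to the faces of $Q$. It meets at most $56nL^{n-1}$ grid subcubes of $Q$ of side $t$. Induction on $l$ gives the covering bound.

*Normals.* A ball inside a hole can touch its boundary only with inner normal in $-\mathbb R_+V$. For $v_1,\dots,v_n\in K(G,\mathbb R^n)$ we thus have
$$z:=-\sum v_i=\sum\mu_je_j+\sum\lambda_j(\tau\mathbf 1-e_j),$$
where the coefficients are nonnegative and at most $n$ of them are nonzero. Let $\lambda:=\sum\lambda_j$. Then $\sum z_j=\sum\mu_j-(1-1/L)\lambda$.

If some $\lambda_j=0$, then $z_j\ge\tau\lambda$. Otherwise all $\mu_j$ vanish, and $\sqrt n|z|\ge\lambda/2$. In both cases $\lambda\le nL|z|$, and so $\sum\mu_j\le2nL|z|$. The vectors of $V$ have norm at most 1, whence $\sum|v_i|\le3nL|z|$. □

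### 5.2 Holes with Ridged Faces

In the preceding construction, opposite normals are avoided by tilting whole faces. When only $n-1$ normals are compared, it is enough to cover a face by a sparse network of narrow ridges.

**Proposition 5.2** *Let $n\ge3$. For all sufficiently small $\theta>0$ there is a periodic closed set $G\ni0$ that is $(n-1,c\theta)$-self-regular in $\mathbb R^n$, such that $G\cap[0,1]^n$ can be covered by $O(r^{1-n-\delta})$ balls of radius $r$, where $\delta=C\sqrt\theta$.*

*Proof* *The ridges.* Put $N:=n-1$ and $s_q:=2^{-q/N}$. Bisect $[0,1]^N$ repeatedly, using the coordinates in cyclic order. Generation $q$ consists of $2^q$ closed boxes with sides at most $2s_q$. Fix $D=D(n)$ with $D-N>2^{-1/N}(D+N)$.

Let $R$ be a box of generation $q$ with centre $z$, to be bisected in coordinate $i$. Put
$$f_R(y):=\theta\big(Ds_q+\langle\mathbf 1,y-z\rangle\big)-|y_i-z_i|.$$
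On $R$ we have $f_R\le\theta(D+N)s_q$. On the *crest* $R\cap\{y_i=z_i\}$ we have
$$f_R\ge\theta(D-N)s_q>\theta(D+N)s_{q+1}.\tag{10}$$
For $y\in]0,1[^N$ define $w(y):=\max\{0,\sup_{R\ni y}f_R(y)\}$.

If there is a last box containing $y$ in its interior, then $y$ lies on its crest. By (10), all later generations are then irrelevant near $y$. So the truncation of $w$ to finitely many generations coincides, near any $y$, with the maximum of 0 and finitely many $f_R$ with $y\in\operatorname{int}R$. These truncations are 2-Lipschitz and converge uniformly. Hence $w$ is 2-Lipschitz.

We claim that every Fréchet supergradient of $w$ has the form
$$p=\theta\mathbf 1+te_i,\qquad|t|\le1.\tag{11}$$
If $w(y)>0$, then some $f_R$ touches $w$ from below at $y$, and (11) follows. If $w(y)=0$, then $y$ is a minimum, so the existence of a supergradient would force $w(y')=o(|y'-y|)$. This is impossible, since $w\ge\theta Ds_q$ at the centre of a box of generation $q$ containing $y$, and that centre is within $Cs_q$ of $y$.

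*The holes.* Let $\tau:=1/(4n)$, and let $\hat x_j$ denote $x$ with its $j$-th coordinate deleted. Define the disjoint open sets
$$H:=\{x\in]0,1[^n:x_j>\tau w(\hat x_j)\text{ for all }j\},$$
$$O:=\{x\in]0,1[^n:x_j<\tau w(\hat x_j)\text{ for some }j\}.$$
Remove $H$. Call the maximal closed dyadic cubes contained in $O$ the *children* of the unit cube. Repeat the construction, by homothety, in every child, and continue indefinitely. This defines $G$.

*Covering.* The set $O$ is covered by the convex bodies
$$P_{R,j}:=\{x:\hat x_j\in R,\ 0\le x_j\le\tau f_R(\hat x_j)\},$$
whose interiors lie in $O$. For $R$ of generation $q$, such a body fits in a box with two sides at most $C\theta s_q$ and the others at most $2s_q$. So it has surface area at most $C\theta s_q^{n-1}$ and volume at most $C\theta s_q^n$.

By maximality, every point of a child of side $r=2^{-l}$ is within $Cr$ of the complement of $O$. It is therefore within $Cr$ of the boundary of any $P_{R,j}$ containing it. Since $2^qs_q^{n-1}=1$, the children of side $r$ have total volume at most
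$$C\theta\sum_q\min\{r,s_q\}\le C\theta\,l\,r.$$
Consequently, for $0<\delta\le1$, the sides $\rho$ of all the children satisfy
$$\sum\rho^{\,n-1+\delta}\le C\theta\sum_{l\ge1}l\,2^{-l\delta}\le C\theta/\delta^2.\tag{12}$$
Choose $\delta$ to be a multiple of $\sqrt\theta$ making the right side at most $1/2$.

Let $\mathcal N(r)$ be the least number of balls of radius $r$ covering $G\cap[0,1]^n$. Let $F$ be the union of the boundary of the unit cube and the $n$ Lipschitz graphs $x_j=\tau w(\hat x_j)$. It contains $[0,1]^n\setminus(H\cup O)$, and all children of side at most $r$ lie within $Cr$ of it. Thus, for $r\le1$,
$$\mathcal N(r)\le C_1r^{1-n}+\sum_{\rho>r}\mathcal N(r/\rho).$$
Since every $\rho\le1/2$, induction and (12) give $\mathcal N(r)\le2C_1r^{1-n-\delta}$.

*Normals.* A ball in $H$ can touch $\partial H$ in two ways. It may touch a facet $x_j=1$, with inner normal $-e_j$. Otherwise it touches a graph $x_j=\tau w(\hat x_j)$ from above; this includes contact with the facet $x_j=0$. By (11), each nonzero element of $-K(G,\mathbb R^n)$ is therefore a positive multiple of a vector
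$$e_j\qquad\text{or}\qquad-(1+\tau\theta)e_j+\tau te_i+\tau\theta\mathbf 1\quad(i\ne j,\ |t|\le1).$$

Let $z$ be a positive combination of at most $n-1$ such vectors. Form a multigraph on $\{1,\dots,n\}$: a vector of the first kind puts a mark at $j$, and a vector of the second kind gives an edge from $j$ to $i$. Let $\lambda$ be the sum of the coefficients of the edges, and put $b:=\tau\theta\lambda$.

There are fewer than $n$ marks and edges altogether. So some connected component $S$ is a tree without marks, and some $i_0\in S$ is not the initial vertex of any edge. If $\lambda_S$ is the sum of the coefficients of the edges in $S$, then
$$z_{i_0}\ge b-\tau\lambda_S,\qquad\sum_{i\in S}z_i\le|S|b-(1-\tau)\lambda_S.$$
Suppose $|z|<b/2$. Then $\tau\lambda_S>b/2$ and $(1-\tau)\lambda_S<3nb/2$. These give $4n-1<3n$, which is false.

Hence $\lambda\le C|z|/\theta$. The coefficients of the marks sum to at most $\sqrt n(|z|+2\lambda)$. All the listed vectors have norm at most 2, so $G$ is $(n-1,c\theta)$-self-regular. □

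### 5.3 Proofs of the Main Theorems

**Lemma 5.1** *Let $G\ni0$ be a periodic closed set that is $(p,\alpha)$-self-regular in $\mathbb R^n$, where $p\ge km$. Suppose that $G\cap[0,1]^n$ can be covered by $O(r^{1-n-\delta})$ balls of radius $r$, with $\delta<1$. Then there is an infinite $(m,\alpha)$-regular collection of distinct closed sets of dimension at most $d+k\delta$.*

*Proof* For $a=(a_1,\dots,a_k)$ with $a_j\in[-\frac12,\frac12]^n$, put $G_a:=\bigcap_j(G-a_j)$. This set is nonempty for all small $a$. For $k=1$ this is clear. For $k\ge2$, the collection of $k$ copies of $G$ is uniformly regular at 0 by [3, Corollary 3.2.4].

No $k$ limiting normals to $G$ sum to zero unless all of them vanish. By the intersection rule [12, Theorem 6.42], each Fréchet normal to $G_a$ is therefore a sum of $k$ elements of $K(G,\mathbb R^n)$. Since $km\le p$, every nonempty $G_a$ is $(m,\alpha)$-self-regular.

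The $r$-neighbourhood of $G$ has volume $O(r^{1-\delta})$ per period. By Fubini's theorem, the $r$-neighbourhood of $G_a$ has volume $O(r^{k(1-\delta)})$ per period on average over $a$. By Fatou's lemma, for almost every $a$ this bound holds along a sequence $r\downarrow0$. For such $a$, $\dim G_a\le d+k\delta$.

Choose such an $a$ with $G_a\ne\emptyset$, and a point $x_0\in G_a$. The sets $\Omega_i:=i(G_a-x_0)$, $i=1,2,\dots$, have the same cone $K(\Omega_i,\mathbb R^n)$. They therefore form an $(m,\alpha)$-regular collection at 0. They are distinct, since the radii of their largest empty balls differ. □

*Proof of Theorem 2.2* By Proposition 3.1, an infinite $(m,\alpha)$-regular collection has a member that is $(m,\alpha/2)$-self-regular in every small neighbourhood of $\bar x$. Theorems 3.1 and 4.1 give the lower bounds.

Since $\mathcal E_{n,m}\le k$, it suffices to prove the upper bounds for small $\alpha$. For (i), combine Lemma 5.1 with Proposition 5.1, taking $L=\lfloor1/(3n\alpha)\rfloor$. If $m$ does not divide $n$, then $n\ge3$ and $km\le n-1$. Lemma 5.1 and Proposition 5.2 with $\theta=\alpha/c$ then give (iii). □

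*Proof of Theorem 2.3* For every integer $m\ge2$,
$$m\ge\mu\iff\lfloor n/m\rfloor\le n-\lceil s\rceil\iff n-\lfloor n/m\rfloor\ge s.\tag{13}$$

Assume (b). An infinite collection of closed sets of dimension at most $s$ is not $(\mu,\alpha)$-regular for any $\alpha$. For $\mu\le n$ this follows from (13) and Theorem 2.2 (i). For $\mu=n+1$ it follows from Proposition 3.1, (2) and Carathéodory's theorem. Given $\varepsilon>0$, choose $\alpha<\min\{\varepsilon,1/2\}$ with $\Phi(\alpha)>\mu$. Then (1) fails in $B_\varepsilon(\bar x)$ for some $J$ with $1<|J|\le\mu$. Theorem 2.1 gives (a).

Suppose (b) fails. For all small $\alpha$, admissible index sets then have at most $\mu-1$ elements. If $\mu=2$ there are no admissible sets, so (a) fails. If $\mu\ge3$, put $m:=\mu-1$. Then $d<s$ by (13). Proposition 5.1 and Lemma 5.1 give an infinite collection of sets of dimension less than $s$ that is $(m,\alpha_0)$-regular for some $\alpha_0>0$. By Theorem 2.1, it is uniformly $\Phi$-regular. □

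## 6 Concluding Remarks

For closed sets in $\mathbb R^n$, Theorem 2.3 shows exactly how far the gauge in the Extended extremal principle of [3] can be lowered on the basis of Hausdorff dimension. Theorem 2.2 adds a quantitative distinction. In the range $n/2<m\le n$ the critical dimension is always $n-1$, and the excess is logarithmic if and only if $m=n$.

Two questions about rates remain open. When $m$ is a proper divisor of $n$, we do not know whether the upper bound $C/\log(1/\alpha)$ is sharp. When $m$ does not divide $n$, we do not know the true order of the excess. In both cases our lower bound comes from compactness and is not explicit.

## References

1. Kruger, A.Y.: About regularity of collections of sets. Set-Valued Anal. **14**, 187–206 (2006)
2. Kruger, A.Y., Luke, D.R., Thao, N.H.: Set regularities and feasibility problems. Math. Program. **168**, 279–311 (2018)
3. Kruger, A.Y., López, M.A.: Stationarity and regularity of infinite collections of sets. J. Optim. Theory Appl. **154**, 339–369 (2012)
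4. Eggleston, H.G.: On closest packing by equilateral triangles. Proc. Cambridge Philos. Soc. **49**, 26–30 (1953)
5. Larman, D.G.: On the Besicovitch dimension of the residual set of arbitrarily packed disks in the plane. J. London Math. Soc. **42**, 292–302 (1967)
6. Maio, S., Ntalampekos, D.: On the Hausdorff dimension of the residual set of a packing by smooth curves. arXiv:2010.15000
7. Novaga, M., Paolini, E., Stepanov, E.: On the total surface area of potato packings. arXiv:2412.10905
8. Bishop, C.J., Jones, P.W.: Wiggly sets and limit sets. Ark. Mat. **35**, 201–224 (1997)
9. David, G.: Hausdorff dimension of uniformly non flat sets with topology. Publ. Mat. **48**, 187–225 (2004)
10. Crandall, M.G., Ishii, H., Lions, P.-L.: User's guide to viscosity solutions of second order partial differential equations. Bull. Amer. Math. Soc. **27**, 1–67 (1992)
11. Frankel, T.: Manifolds with positive curvature. Pacific J. Math. **11**, 165–174 (1961)
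12. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
13. Mattila, P.: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press, Cambridge (1995)
14. Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press, Oxford (2000)
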